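# Elementary Consistency Proofs for Moving Least Squares Metamodeling with Independently Sampled Design Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving Least Squares (MLS) regression predicts the mean output of a stochastic simulation by fitting a linear function to nearby observations. Salemi, Nelson and Staum select its bandwidths by constrained optimization and state three theorems on consistency at an interior point. Their argument combines a Karush-Kuhn-Tucker analysis with an asymptotic expansion of Ruppert and Wand. We give short, self-contained proofs that use neither.

Read literally, the original statements are false, so we make three provisions explicit. The design points are independent and identically distributed, as the cited expansion requires. In the two theorems whose windows contain a bounded expected number of points, replications grow at every design point when their average grows, and stay bounded when it stays bounded. In the same two theorems, a singular fit is replaced by the nearest observation. Examples show that none of these provisions can simply be omitted. With them, we obtain all three conclusions for the original procedure and constants, and the response surface need only be continuous at the prediction point.

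## 1 Introduction

A simulation that is too slow to run when a decision is needed can be run in advance at many design points, and a metamodel fitted to its output can answer in its place. The most basic requirement on a metamodel is consistency: its prediction should approach the true response as the experiment grows.

Salemi et al. [2014] build a metamodel from Moving Least Squares (MLS) regression [Lancaster and Salkauskas, 1981]. They select one bandwidth per coordinate by minimizing an estimated mean squared error under constraints on the prediction window. Their main theoretical result is the consistency of the predictor, stated in their Theorems 5.2–5.4. The argument bounds the condition number of the selected bandwidth matrix and then applies the bias and variance expansions of Ruppert and Wand [1994]. In the hardest case, Theorem 5.3, it also needs the Karush-Kuhn-Tucker (KKT) conditions, a lemma comparing two optimization problems, and a chain of lower bounds on the bandwidths. We know of no other proof of these theorems.

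The statistical theory of local polynomials usually proceeds by controlling the local moment matrix; see Ruppert and Wand [1994] and Tsybakov [2009, Section 1.6]. Dony et al. [2006] allow data-driven bandwidths by proving consistency uniformly in the bandwidth. In these results the number of points in the window tends to infinity, whereas in Theorems 5.2 and 5.4 its expectation is bounded. Sparse windows need care, since the unconditional variance of a local polynomial can be infinite [Seifert and Gasser, 1996].

In approximation theory, the MLS error is bounded by combining polynomial reproduction with a bound on the coefficients given to the observations [Levin, 1998, Wendland, 2001, Lipman, 2009]. Tapiro-Moshe et al. [2026] carry this approach over to random designs, with noise-free data and windows containing on the order of $\log n$ points. We follow the same general strategy.

In this paper, we derive the consistency theorems from three elementary facts.

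1. In Theorem 5.3, the objective function is eventually decreasing in every bandwidth, so every bandwidth equals its deterministic upper bound. This is latent in Salemi et al. [2014]: their lower bound on the second derivative estimate of a coordinate below its upper bound diverges. They do not draw the conclusion.
2. A linear function is at least as large as its value at the prediction point throughout some orthant around that point. Counting design points in orthants therefore bounds the MLS coefficients.
3. A weighted least squares fit is a convex combination of interpolants. This identity goes back to Jacobi [1841]; see also Ben-Tal and Teboulle [1990] and Stanimirović and Stanković [1994], and Farwig [1986] for its use in MLS. It controls the predictor for all bandwidths at once, which gives Theorems 5.2 and 5.4.

Our statements differ from the printed ones in the following way. Salemi et al. [2014] formally assume only that the design points and the simulation effort have limiting densities, and Section 6.1 shows that all three theorems fail in that generality. We assume independently sampled design points, which is the setting of the theorem their proofs invoke. For Theorems 5.2 and 5.4, we also make their verbal description of the replication counts a hypothesis, and we define the predictor when the fit is singular. On the other hand, we need no derivatives of the response surface, and we account for the dependence of the bandwidths on the simulation output.

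Sections 2–4 describe the experiment, the predictor and the bandwidth selection. Section 5 states the results, numbered as in Salemi et al. [2014]. Section 6 gives the counterexamples and a partial extension to Sobol designs. The proofs are in the appendix.

## 2 Experiment Design

The design space is $\mathbb X=[0,1]^d$ and the response surface is $y$. The $n$th design consists of points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb X$ and replication counts $R_1,\dots,R_n\ge1$, whose sum is a deterministic budget $C_n$. We suppress the dependence of $\mathbf x_i$ and $R_i$ on $n$. The sample average at $\mathbf x_i$ is

$$\bar Y_i=y(\mathbf x_i)+\frac{\sigma(\mathbf x_i)}{\sqrt{R_i}}\,\epsilon_i .$$

The $\epsilon_i$ are independent of each other and of the design, and they have a fixed common distribution with mean zero and variance one.

Let $g$ and $\tilde g$ be the limiting densities of design points and of simulation effort. That is, the fractions of design points and of replications in any fixed rectangle converge to the integrals of $g$ and $\tilde g$ over it. Fix a prediction point $\mathbf x_0$, and write $y_0$, $\sigma_0$, $g_0$, $\tilde g_0$ for the values of these functions there.

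**Assumption 1.** *The point $\mathbf x_0$ is interior to $\mathbb X$. The functions $y$, $\sigma$ and $g$ are continuous at $\mathbf x_0$, and $\sigma_0,g_0,\tilde g_0\in(0,\infty)$.*

**Assumption 2.** *For each $n$, the points $\mathbf x_1,\dots,\mathbf x_n$ are independent with density $g$.*

**Assumption 3.** *There are deterministic bounds $\underline R_n\le R_i\le\overline R_n$, valid for all $i$, such that $\underline R_n\to\infty$ if $C_n/n\to\infty$, and $\liminf_n\overline R_n<\infty$ otherwise.*

Assumption 1 is weaker than its counterpart in Salemi et al. [2014]. Assumption 2 is the sampling model of Ruppert and Wand [1994]. Assumption 3 formalizes Section 5.2 of Salemi et al. [2014], which interprets $C_n/n\to\infty$ as diverging replications at every point and $C_n=O(n)$ as uniformly bounded replications; we apply the latter along a subsequence. It holds whenever $\max_iR_i/\min_iR_i$ is bounded by a constant. Theorem 5.3 does not use it.

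## 3 Local Smoothing

Given bandwidths $\mathbf h=(h_1,\dots,h_d)$, the point $\mathbf x_i$ receives the weight

$$w_i=\max\Big\{1-\max_j\frac{|x_{i,j}-x_{0,j}|}{h_j},\,0\Big\}.$$

We omit the usual normalizing factor, which does not affect the fit. Let $\mathbf z_i=(1,(\mathbf x_i-\mathbf x_0)^\top)^\top$ and let $\mathbf P$ be the matrix with rows $\mathbf z_i^\top$. Put $\mathbf W=\operatorname{diag}(w_1,\dots,w_n)$, $\mathbf G=\mathbf P^\top\mathbf W\mathbf P$, $\mathbf Y=(\bar Y_1,\dots,\bar Y_n)^\top$ and $\mathbf e=(1,0,\dots,0)^\top$.

The MLS predictor is the intercept of the weighted linear least squares fit. When $\mathbf G$ is invertible, it equals

$$\hat y(\mathbf h)=\mathbf e^\top\mathbf G^{-1}\mathbf P^\top\mathbf W\mathbf Y=\sum_i\Xi_i\bar Y_i,\qquad \Xi_i=w_i\,\mathbf z_i^\top\mathbf G^{-1}\mathbf e. \tag{1}$$

Since $\sum_i\Xi_i\mathbf z_i=\mathbf G\mathbf G^{-1}\mathbf e=\mathbf e$, we have

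$$\sum_i\Xi_i=1,\qquad\sum_i\Xi_i(\mathbf x_i-\mathbf x_0)=\mathbf 0. \tag{2}$$

Let $\mathrm E_n$ denote expectation conditional on the $n$th design. If $\mathbf h$ is deterministic and $\mathbf G$ is invertible, the bias-variance decomposition reads

$$\mathrm E_n\big[(\hat y(\mathbf h)-y_0)^2\big]=\Big(\sum_i\Xi_i\,(y(\mathbf x_i)-y_0)\Big)^2+\sum_i\frac{\sigma^2(\mathbf x_i)}{R_i}\,\Xi_i^2. \tag{3}$$

Salemi et al. [2014] do not define the predictor when $\mathbf G$ is singular. In that case we let $\hat y(\mathbf h)$ be the sample average at the design point nearest to $\mathbf x_0$ in the maximum norm, with ties broken by index. Any other consistent substitute would serve. The choice plays no role in Theorem 5.3 or in the necessity part of Theorem 5.4.

## 4 Moving Least Squares Procedure

Let $\mathcal D_j(n)$ and $s^2(n)\ge0$ be finite estimates of the $j$th second partial derivative and of the variance at $\mathbf x_0$. They may depend on the simulation output in any way. The procedure limits each side of the prediction window to a length $f_n$, where $f_n\to0$. Define

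$$Q_n=\mathbf x_0+(-f_n/2,f_n/2)^d .$$

The original procedure has separate left and right bandwidths to handle the boundary of $\mathbb X$. For large $n$ we have $Q_n\subseteq\mathbb X$, and the procedure then returns equal left and right bandwidths. They solve

$$\begin{aligned}\text{MP(1):}\qquad\min_{\mathbf h}\quad&F(\mathbf h)=a\Big(\sum_jh_j^2|\mathcal D_j(n)|\Big)^2+\frac{b\,s^2(n)}{C_n\prod_jh_j}\\ \text{s.t.}\quad&\kappa\le ng_0\prod_j(2h_j),\qquad 0<h_j\le f_n/2\quad(j=1,\dots,d).\end{aligned}$$

Here $\kappa=d+1+\delta$ for a tuning constant $\delta\ge0$. The positive constants $a$ and $b$ depend only on the kernel and on $\tilde g_0$, and their values do not matter here. Problem MP(2) has the further constraint $ng_0\prod_j(2h_j)\le\mathrm{Mass}_{\mathrm{UB}}$, for a constant $\mathrm{Mass}_{\mathrm{UB}}\ge\kappa$.

For the choices of $f_n$ below, the feasible sets are nonempty and compact. We write $\hat y_n=\hat y(\mathbf h^*)$, where $\mathbf h^*$ is any measurable choice of optimal solution.

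## 5 Error Analysis

We first record the finite-sample bound of Salemi et al. [2014], which follows at once from (3), and then state the consistency theorems.

### 5.1 Approximation Error

We use multi-index notation, with $\mathbf v!=v_1!\cdots v_d!$.

**Theorem 5.1.** *Let $y\in C^2(\mathbb X)$, let $\mathbf h$ be deterministic, and suppose that $\mathbf G$ is invertible. Let $C_i^{\mathbf v}$ be the maximum of $|\partial^{\mathbf v}y|$ on the segment from $\mathbf x_0$ to $\mathbf x_i$. Then*

$$\mathrm E_n\big[(\hat y(\mathbf h)-y_0)^2\big]\le\Big(\sum_{|\mathbf v|=2}\frac1{\mathbf v!}\sum_iC_i^{\mathbf v}\,|\mathbf x_i-\mathbf x_0|^{\mathbf v}\,|\Xi_i|\Big)^2+\sum_i\frac{\sigma^2(\mathbf x_i)}{R_i}\,\Xi_i^2 .$$

The original has $1/2$ in place of $1/\mathbf v!$. The two agree if each mixed derivative is counted twice, and that reading is necessary. For example, take $y=(x_1-x_{0,1})(x_2-x_{0,2})$ and the three design points $\mathbf x_0+(t,0)$, $\mathbf x_0+(0,t)$, $\mathbf x_0-(t,t)$. The bias is $t^2/3$, while counting the mixed derivative once would bound it by $t^2/6$.

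### 5.2 Consistency Results

Fix a constant $M>\kappa$. In the first regime the window contains few points, and replication removes the noise.

**Theorem 5.2.** *Suppose that Assumptions 1–3 hold and $C_n/n\to\infty$. Let $\mathbf h^*$ solve MP(1) with $f_n=(M/g_0)^{1/d}n^{-1/d}$, and treat singular fits as in Section 3. Then $\hat y_n\to y_0$ in probability.*

In the second regime the noise is removed by averaging over many points.

**Theorem 5.3.** *Suppose that Assumptions 1 and 2 hold, that $C_n=O(n)$, and that almost surely*

$$\liminf_ns^2(n)>0\qquad\text{and}\qquad\limsup_n|\mathcal D_j(n)|<\infty\quad(j=1,\dots,d).$$

*Let $\mathbf h^*$ solve MP(1) with $f_n=(M/g_0)^{1/d}n^{-1/(d+1)}$. Then almost surely $\mathbf h^*=(f_n/2,\dots,f_n/2)$ for all large $n$, and $\hat y_n\to y_0$ in probability.*

When the expected number of points in the window is capped, growing replication is also necessary.

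**Theorem 5.4.** *Suppose that Assumptions 1–3 hold. Let $\mathbf h^*$ solve MP(2) with $f_n=(M/g_0)^{1/d}n^{-1/d}$, and treat singular fits as in Section 3. Then $\hat y_n\to y_0$ in probability if and only if $C_n/n\to\infty$.*

Condition 1 of Salemi et al. [2014] asks that both kinds of estimate be bounded. For $\mathcal D_j(n)$ we read this in absolute value, since only $|\mathcal D_j(n)|$ enters MP(1). Theorems 5.2 and 5.4 do not need the condition, and Theorem 5.3 needs no upper bound on $s^2(n)$.

## 6 Examples

### 6.1 The Role of the Assumptions

In these examples $y\equiv0$, $\sigma\equiv1$, the noise is normal, and the estimates are exact: $\mathcal D_j(n)=0$ and $s^2(n)=1$. Both limiting densities are uniform, so the formal hypotheses of Salemi et al. [2014] hold.

**Limiting densities do not suffice.** Start with a uniformly equidistributed deterministic design, with a common number $R$ of replications per point. Only $o(n)$ points lie in $Q_n$; move them out of it. Then relocate $d+1$ design points, one to a point $\boldsymbol\xi\ne\mathbf x_0$ and the others to the $d$ points obtained by adding $t>0$ to one coordinate of $\boldsymbol\xi$. Take them all close enough to $\mathbf x_0$ to have positive weight for every feasible $\mathbf h$. The limiting densities do not change.

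The matrix $\mathbf G$ is invertible, and (2) forces the coefficients of the last $d$ points to be $(x_{0,j}-\xi_j)/t$. Thus $\hat y_n$ is centered normal with variance at least $\|\mathbf x_0-\boldsymbol\xi\|_2^2/(t^2R)$. For each $n$, choose $t$ so small that this exceeds one. Taking $R=2$ contradicts the literal form of Theorem 5.3, and taking $R=n$ contradicts those of Theorems 5.2 and 5.4.

**Singular fits persist.** In Theorems 5.2 and 5.4, the probability that $Q_n$ contains no design point tends to $e^{-M}>0$. Some convention for singular fits is therefore unavoidable.

**The budget alone does not decide consistency.** Sample the points independently and uniformly. Let $R_i=2$ for odd $i$ and $R_i=n$ for even $i$, so that $C_n/n\to\infty$. The necessity argument for Theorem 5.4 applies, to MP(1) as well as MP(2), if its event $A_n$ also requires the $d+1$ indices to be odd. This only multiplies the limit of $\mathrm P(A_n)$ by $2^{-d-1}$, so the predictor is inconsistent.

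Conversely, start with two replications everywhere, and add $\lfloor n^{1/3}\rfloor$ more at each of the $\lfloor n^{1/3}\rfloor$ points nearest to $\mathbf x_0$. Then $C_n/n\to2$. With probability tending to one, the predictor of Theorem 5.4 uses only these points, and the proof of Theorem 5.2 shows that it is consistent.

### 6.2 Sobol Designs

The experiments of Salemi et al. [2014] use the sequence of Sobol [1967], which is a $(\tau,d)$-sequence in base 2 for some integer $\tau\ge0$. This means that for all integers $k\ge\tau$ and $l\ge0$, every dyadic box of volume $2^{\tau-k}$ contains exactly $2^\tau$ of the points numbered $l2^k+1,\dots,(l+1)2^k$. A dyadic box is a product of intervals of the form $[p2^{-q},(p+1)2^{-q})\subseteq[0,1)$, with $p$ and $q$ integers.

**Proposition 6.1.** *In place of Assumption 2, let the design points be the first $n$ terms of a $(\tau,d)$-sequence in base 2, with $g\equiv1$. Then Theorem 5.3 remains true. If $\kappa>16^d2^\tau$, then Theorem 5.2 and the sufficiency part of Theorem 5.4 also remain true, and their fits are nonsingular for all large $n$.*

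## 7 Conclusion and Future Research

Under the provisions of Sections 2 and 3, the consistency theorems follow from the sign of a derivative, a count of points in orthants, and Jacobi's identity. The proofs also show that the plug-in estimates contribute little to consistency. They are irrelevant in Theorems 5.2 and 5.4, and they eventually have no effect on the bandwidths in Theorem 5.3. We have not determined whether Theorems 5.2 and 5.4 hold for Sobol designs with the practical choice $\delta=5d$, which Proposition 6.1 does not cover.

## A Appendix

For each sign vector $\mathbf u\in\{-1,1\}^d$, define the open box

$$B_{\mathbf u}=\{\mathbf x:\ 0<u_j(x_j-x_{0,j})<h_j/2\ \text{ for all }j\}.$$

Let $m$ be the smallest number of design points in any of these $2^d$ boxes.

**Lemma A.1.** *If $m\ge1$, then $\mathbf G$ is invertible and $\sum_i\Xi_i^2\le2/m$.*

*Proof.* Let $\boldsymbol\beta=(\beta_0,\dots,\beta_d)^\top\ne\mathbf 0$, and change its sign if necessary so that $\beta_0\ge0$. Choose $\mathbf u$ with $u_j\beta_j\ge0$ for $j=1,\dots,d$. At each design point in $B_{\mathbf u}$ we have $w_i>1/2$, and $\mathbf z_i^\top\boldsymbol\beta$ is positive and at least $\beta_0$. Hence $\boldsymbol\beta^\top\mathbf G\boldsymbol\beta=\sum_iw_i(\mathbf z_i^\top\boldsymbol\beta)^2$ is positive and at least $m\beta_0^2/2$. In particular, $\mathbf G$ is invertible.

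Now take $\boldsymbol\beta=\mathbf G^{-1}\mathbf e$. Then $\beta_0=\boldsymbol\beta^\top\mathbf G\boldsymbol\beta\ge m\beta_0^2/2$, so $\beta_0\le2/m$. Since $w_i\le1$,

$$\sum_i\Xi_i^2=\sum_iw_i^2(\mathbf z_i^\top\boldsymbol\beta)^2\le\boldsymbol\beta^\top\mathbf G\boldsymbol\beta=\beta_0\le\frac2m.\qquad\square$$

Call a set $S$ of $d+1$ indices a *simplex* if its design points are affinely independent. Let $\boldsymbol\lambda^S$ be the barycentric coordinates of $\mathbf x_0$ with respect to these points, defined by $\sum_{i\in S}\lambda_i^S\mathbf z_i=\mathbf e$. They sum to one and do not depend on $\mathbf h$. Call a simplex *active* if $w_S=\prod_{i\in S}w_i>0$.

**Lemma A.2** (Jacobi). *The matrix $\mathbf G$ is invertible if and only if there is an active simplex. In that case $\hat y(\mathbf h)$ is a convex combination of the numbers $\sum_{i\in S}\lambda_i^S\bar Y_i$, with $S$ ranging over the active simplices.*

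*Proof.* Let $\tilde{\mathbf P}$ be $\mathbf P$ with its first column replaced by $\mathbf Y$, and let a subscript $S$ select rows. By the Cauchy-Binet formula,

$$\det\mathbf G=\sum_{|S|=d+1}w_S(\det\mathbf P_S)^2,\qquad\det(\mathbf P^\top\mathbf W\tilde{\mathbf P})=\sum_{|S|=d+1}w_S\det\mathbf P_S\det\tilde{\mathbf P}_S .$$

Only active simplices contribute, which proves the first claim. By Cramer's rule, $\hat y(\mathbf h)$ is the second sum divided by the first. For a simplex, the same rule gives $\det\tilde{\mathbf P}_S/\det\mathbf P_S=\mathbf e^\top\mathbf P_S^{-1}\mathbf Y_S=\sum_{i\in S}\lambda_i^S\bar Y_i$. $\square$

Let $N_n$ be the number of design points in $Q_n$, and let $\omega_n=\sup_{Q_n}|y-y_0|$. Points outside $Q_n$ have weight zero for every feasible $\mathbf h$. Under Assumption 1 we have $\omega_n\to0$, and we take $n$ so large that $g\le2g_0$ and $\sigma_0/2\le\sigma\le2\sigma_0$ on $Q_n$. We also use the bound $\mathrm P(|Z_n|>t)\le\mathrm E\min\{1,\mathrm E_n[Z_n^2]/t^2\}$. It shows that $Z_n\to0$ in probability whenever $\mathrm E_n[Z_n^2]\to0$ in probability.

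### Proof of Theorem 5.1

By Taylor's theorem, $y(\mathbf x_i)-y_0$ differs from $\nabla y(\mathbf x_0)^\top(\mathbf x_i-\mathbf x_0)$ by at most $\sum_{|\mathbf v|=2}C_i^{\mathbf v}|\mathbf x_i-\mathbf x_0|^{\mathbf v}/\mathbf v!$. Substitute this in (3). The linear terms cancel by (2). $\square$

### Proof of Theorem 5.2

Let $L_n$ be the largest value of $\|\boldsymbol\lambda^S\|_1$ among simplices with all points in $Q_n$, or zero if there is none. Let $T_n=\sum_{\mathbf x_i\in Q_n}(\bar Y_i-y_0)^2$. By Lemma A.2, for every feasible $\mathbf h$ with $\mathbf G$ invertible,

$$|\hat y(\mathbf h)-y_0|\le L_n\sqrt{T_n}.$$

The right side does not involve $\mathbf h$. Since $\mathrm EN_n\le2g_0nf_n^d=2M$,

$$\mathrm ET_n\le(\mathrm EN_n)\big(\omega_n^2+4\sigma_0^2/\underline R_n\big)\to0. \tag{4}$$

Let $\Lambda$ be the $\ell_1$ norm of the barycentric coordinates of the center of a cube with respect to $d+1$ independent uniform points in that cube. It is almost surely finite, and its distribution does not depend on the size of the cube. Since $g\le2g_0$ on $Q_n$, a union bound over $S$ gives

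$$\mathrm P(L_n>t)\le\binom n{d+1}(2g_0f_n^d)^{d+1}\,\mathrm P(\Lambda>t)\le(2M)^{d+1}\,\mathrm P(\Lambda>t).$$

Thus $L_n$ is bounded in probability, and $L_n\sqrt{T_n}\to0$ in probability.

If $\mathbf G$ is singular, the prediction is $\bar Y_k$, where $\mathbf x_k$ is the nearest design point. Every neighborhood of $\mathbf x_0$ has positive probability, so $\mathbf x_k\to\mathbf x_0$ in probability. Hence $\mathrm E_n[(\bar Y_k-y_0)^2]\le(y(\mathbf x_k)-y_0)^2+\sigma^2(\mathbf x_k)/\underline R_n\to0$ in probability. In both cases $|\hat y_n-y_0|\le L_n\sqrt{T_n}+|\bar Y_k-y_0|$, which tends to zero in probability. $\square$

### Proof of Theorem 5.3

Put $r=f_n/2$ and $\mathbf r=(r,\dots,r)$. For all $\mathbf h\in(0,r]^d$ and all $j$,

$$h_j\frac{\partial F}{\partial h_j}=4a\,h_j^2|\mathcal D_j(n)|\sum_kh_k^2|\mathcal D_k(n)|-\frac{b\,s^2(n)}{C_n\prod_kh_k}\le\frac{4a\,C_nr^{d+4}\big(\sum_k|\mathcal D_k(n)|\big)^2-b\,s^2(n)}{C_nr^d}.$$

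Because $C_nr^{d+4}=O(n^{-3/(d+1)})$, the right side is almost surely negative for all large $n$. Then $F$ is strictly decreasing in each coordinate. The point $\mathbf r$ is feasible, since $\nu_n:=ng_0f_n^d=Mn^{1/(d+1)}>\kappa$, so $\mathbf h^*=\mathbf r$. It remains to prove that $\hat y(\mathbf r)$, whose bandwidths are deterministic, is consistent.

The numbers of design points in $Q_n$ and in each $B_{\mathbf u}$ are binomial, with means asymptotic to $\nu_n$ and $4^{-d}\nu_n$, respectively. Since $\nu_n\to\infty$, Chebyshev's inequality gives $m\to\infty$ and $N_n/m\to4^d$ in probability. On the event $m\ge1$, equation (3), the Cauchy-Schwarz inequality and Lemma A.1 give

$$\mathrm E_n\big[(\hat y(\mathbf r)-y_0)^2\big]\le\big(N_n\omega_n^2+4\sigma_0^2\big)\sum_i\Xi_i^2\le\frac{2N_n}m\,\omega_n^2+\frac{8\sigma_0^2}m. \tag{5}$$

The right side tends to zero in probability. $\square$

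### Proof of Theorem 5.4

The proof of Theorem 5.2 used nothing about the bandwidths except $h_j\le f_n/2$, so it proves sufficiency.

Suppose that $C_n/n\not\to\infty$. By Assumption 3, we may pass to a subsequence along which every $R_i$ is at most a constant $R$. Put $c=\kappa/M$. For feasible $\mathbf h$, the numbers $2h_j/f_n$ are at most one and have product at least $c$, so each is at least $c$. Every design point in $Q_n'=\mathbf x_0+(-cf_n/2,cf_n/2)^d$ therefore has positive weight.

Let $A_n$ be the event that $Q_n$ contains exactly $d+1$ design points, all of them in $Q_n'$. Then

$$\mathrm P(A_n)=\binom n{d+1}\Big(\int_{Q_n'}g\Big)^{d+1}\Big(1-\int_{Q_n}g\Big)^{n-d-1}\to\frac{(c^dM)^{d+1}e^{-M}}{(d+1)!}>0 .$$

On $A_n$ these points almost surely form a simplex $S$. By Lemma A.2, $\hat y_n=\sum_{i\in S}\lambda_i^S\bar Y_i$, whichever bandwidths are selected. Let $k$ be the first index in $S$ with $\lambda_k^S\ge1/(d+1)$. Conditional on the design and on all $\epsilon_i$ with $i\ne k$, we have $\hat y_n-y_0=U+V\epsilon_k$, where $U$ and $V$ are constants and

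$$V\ge v:=\frac{\sigma_0}{2(d+1)\sqrt R}.$$

The noise has mean zero and variance one, so there is an $\eta>0$ with $\mathrm P(\epsilon_1>\eta)\ge\eta$ and $\mathrm P(\epsilon_1<-\eta)\ge\eta$. Using the first bound when $U\ge0$ and the second when $U<0$, we obtain

$$\mathrm P(|\hat y_n-y_0|>v\eta)\ge\eta\,\mathrm P(A_n),$$

which does not tend to zero. $\square$

### Proof of Proposition 6.1

By the defining property, the number of the first $n$ points in a dyadic box differs from $n$ times its volume by at most $2^\tau$. An open interval contains a dyadic interval of at least a quarter of its length, so each $B_{\mathbf u}$ contains a dyadic box of volume at least $16^{-d}\prod_j(2h_j)$. Also, $Q_n$ is covered by at most $2^d$ dyadic cubes of side less than $2f_n$. Hence

$$m\ge16^{-d}\,n\prod_j(2h_j)-2^\tau,\qquad N_n\le4^dnf_n^d+2^{d+\tau}.$$

In Theorem 5.3, the argument that $\mathbf h^*=\mathbf r$ does not involve the design points. At $\mathbf h=\mathbf r$ these bounds show that $m\to\infty$ and that $N_n/m$ is bounded, so (5) tends to zero.

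In Theorem 5.2 and the sufficiency part of Theorem 5.4, $N_n$ is bounded, so (4) holds. Moreover, $m\ge16^{-d}\kappa-2^\tau>0$ for every feasible $\mathbf h$. By Lemma A.1 the fit is nonsingular and $\sum_i\Xi_i^2\le2$. Equation (2) and the Cauchy-Schwarz inequality then give $(\hat y_n-y_0)^2\le2T_n$, which tends to zero in probability. $\square$
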